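\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lm}{L^{\rm m}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Convergence Floor of Random Weight Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random weight perturbation (RWP) steers training towards flat minima, but it can keep the gradient of the training loss away from zero. For a $\beta$-smooth loss on $\R^d$, perturbation variance $\sigma^2$ and mixing coefficient $\lambda$, Li et al.\ (2024) bound the limiting mean squared gradient by $2\lambda^2\beta^2\sigma^2d$. We show that the worst-case value of this floor is exactly $\lambda^2\beta^2\sigma^2c_d^2$, where $c_d=\E\max\{|Z_1|,\|(Z_2,\dots,Z_d)\|\}$ and $Z$ is standard normal. The result extends to every covariance matrix. It rests on the best constant for the gradient bias of Gaussian smoothing, which we determine. For losses that are also $\alpha$-Lipschitz, the floor is $\min\{\lambda\beta\sigma c_d,\lambda\alpha/(1-\lambda),\alpha\}^2$ up to a factor $1-O(d^{-1/2})$. Thus for $\lambda<1/2$ there is a nontrivial guarantee that involves neither $d$ nor $\sigma$. We deduce the exact high-dimensional trade-off between smoothness and convergence.
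\end{abstract}

\section{Introduction}

Large neural networks can fit their training data in many ways, and solutions in flat regions of the loss often generalize better. A common way to favor such solutions is to evaluate the gradient at perturbed weights. Sharpness-aware minimization (SAM) chooses the perturbation adversarially \citep{foret}. Random weight perturbation (RWP) draws it from a Gaussian distribution, which is cheaper \citep{bisla}.

The perturbation also affects convergence. \citet{li} study this effect for RWP and for their mixed variant m-RWP, which gives weight $\lambda$ to the perturbed gradient and weight $1-\lambda$ to the unperturbed one. Their main theorem bounds the averaged squared gradient norm by terms that vanish with time plus the constant $2\lambda^2\beta^2\sigma^2d$. They read this constant, the \emph{floor}, as the price of smoothing. However, an upper bound does not show that the algorithm pays this price. Moreover, their smoothness guarantee for an $\alpha$-Lipschitz loss improves on $\beta$ only if $\beta\sigma>\alpha$. In that regime their floor for RWP exceeds $2d\alpha^2$, while the squared gradient never exceeds $\alpha^2$.

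In this paper we compute the floor. The usual estimate of the bias treats the gradient as an arbitrary Lipschitz vector field. We use the fact that it has a potential, and obtain an inequality that is attained in every dimension. We then construct losses on which the stochastic iterates settle at a point of almost maximal bias.

Our contributions are as follows:
\begin{itemize}
\item We find the best constant for the gradient bias of Gaussian smoothing, for every dimension and covariance matrix, together with an extremal function (Theorem~\ref{thm:bias}).
\item We prove a convergence bound that improves that of \citet{li}, and show that its floor is exact for every dimension, covariance, mixing coefficient and initial stepsize (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For Lipschitz losses we prove a dimension-free bound, and a lower bound that matches as $d\to\infty$ (Theorem~\ref{thm:lip}). This determines the best smoothness that m-RWP can guarantee at a given floor in high dimension (Theorem~\ref{thm:trade}).
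\end{itemize}

\section{Related Work}

\textbf{Convergence under Weight Perturbation.}
The closest work is \citet{li}, whose bound is recalled in Eqn.~(\ref{eq:old}). \citet{duchi} analyze randomized smoothing for convex problems, and \citet{starnes} study SGD with Gaussian smoothing on non-convex ones. \citet{zhang} give matching upper and lower bounds for finding stationary points of the perturbed objective. We measure stationarity of the original loss, as \citet{li} do. For SAM with a constant radius, floors are established by \citet{si} and \citet{adly}. The tight example of the latter is a quadratic, on which RWP has no bias.

\textbf{Bias of Gaussian Smoothing.}
\citet{nesterov} bound the gradient bias by $\frac12\beta\sigma(d+3)^{3/2}$, and \citet[Eqn.~(2.10)]{berahas22} prove the bound $\beta\sigma\sqrt d$. \citet{berahas26} collect and refine estimates of this kind. We know of no earlier determination of the best constant. Inserting $\beta\sigma\sqrt d$ into the analysis of biased SGD by \citet{ajalloeian} gives the floor $\lambda^2\beta^2\sigma^2d$ for the stepsize-weighted average. We regard this as the best previously available floor, and our descent step follows theirs.

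\textbf{Sharp Inequalities and Extremal Functions.}
\citet{cao} derive sharp error bounds for linear extrapolation of smooth functions. Our Lemma~\ref{lem:three} can be viewed as a limiting case of their bivariate problem in which two nodes merge, and we give it a direct proof. Our examples are spectral functions of the second-order cone, whose calculus is known \citep{chen}. Lemma~\ref{lem:smooth} is the bound of \citet{delattre} applied to directional derivatives. Lemma~\ref{lem:track} is a variant of the lock-in estimates of stochastic approximation \citep{benaim}.

\section{Preliminary}

Let $L:\R^d\to\R$ be a differentiable training loss with $L^*=\inf L>-\infty$, and let $\nabla L_{\mathcal B}$ be its gradient on a random batch $\mathcal B$. Norms are Euclidean for vectors and spectral for matrices. For $\lambda\in(0,1]$ and a fixed initial point $w_1$, m-RWP is the iteration
\begin{equation}\label{eq:alg}
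w_{t+1}=w_t-\gamma_t\big[\lambda\nabla L_{\mathcal B_1}(w_t+\epsilon_t)+(1-\lambda)\nabla L_{\mathcal B_2}(w_t)\big].
\end{equation}
RWP is the case $\lambda=1$. The stepsizes $\gamma_t>0$ are deterministic. The two batches are independent of each other, of $\epsilon_t$ and of the past. Given the past, $\epsilon_t\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ may depend on the past. If $\Sigma_t\equiv\Sigma$, then Eqn.~(\ref{eq:alg}) is SGD on the mixed objective
\[
\Lm(w)=\lambda\,\E L(w+\epsilon)+(1-\lambda)L(w),\qquad \epsilon\sim\mathcal N(0,\Sigma).
\]

\noindent\textbf{Assumptions.} We use the three assumptions of \citet{li}, with unbiasedness made explicit.

\begin{assumption}[Bounded variance]\label{as:var}
For all $w$, $\E\nabla L_{\mathcal B}(w)=\nabla L(w)$ and $\E\|\nabla L_{\mathcal B}(w)-\nabla L(w)\|^2\le M$.
\end{assumption}
\begin{assumption}[$\alpha$-Lipschitz continuity]\label{as:lip}
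For all $w$, $\|\nabla L(w)\|\le\alpha$.
\end{assumption}
\begin{assumption}[$\beta$-smoothness]\label{as:smooth}
For all $w,v$, $\|\nabla L(w)-\nabla L(v)\|\le\beta\|w-v\|$.
\end{assumption}

Write $\Delta=L(w_1)-L^*$, $M_\lambda=(2\lambda^2-2\lambda+1)M$, $\ell_T=1+\log T$, and
\[
a_t=\E\|\nabla L(w_t)\|^2,\qquad A_T=\frac1T\sum_{t=1}^Ta_t,\qquad \bar A_T=\frac{\sum_{t\le T}\gamma_ta_t}{\sum_{t\le T}\gamma_t}.
\]
Under Assumptions~\ref{as:var} and~\ref{as:smooth}, with $\Sigma_t\equiv\sigma^2I$, $\gamma_t=\gamma_0/\sqrt t$ and $\gamma_0<1/\beta$, Theorems~2 and~4 of \citet{li} state that
\begin{equation}\label{eq:old}
A_T\le\frac{2\Delta}{\gamma_0\sqrt T}+\beta\big(2M_\lambda+\lambda^2\beta^2\sigma^2d\big)\gamma_0\frac{\log T}{\sqrt T}+2\lambda^2\beta^2\sigma^2d.
\end{equation}

\section{Perturbed Gradient v.s.\ Original Gradient}

The floor comes from the bias $\E\nabla L(w+\epsilon)-\nabla L(w)$. Smoothness bounds its norm by $\beta\,\E\|\epsilon\|$. For a nonsingular covariance, equality would require $\nabla L(w+x)-\nabla L(w)=\beta\|x\|v$ for a fixed unit vector $v$. When $d\ge2$ this field is not a gradient. In this section we find the largest bias that a gradient can have.

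Let $\Sigma\succeq0$ have eigenvalues $\sigma_1^2\le\dots\le\sigma_d^2$, and let $Z\sim\mathcal N(0,I_d)$. Define
\[
\kappa(\Sigma)=\E\max\Big\{\sigma_1|Z_1|,\ \Big(\sum_{i=2}^d\sigma_i^2Z_i^2\Big)^{1/2}\Big\},\qquad c_d=\kappa(I_d).
\]
By Weyl's monotonicity theorem, $\Sigma'\preceq\Sigma$ implies $\kappa(\Sigma')\le\kappa(\Sigma)$. We often write $\kappa$ for $\kappa(\Sigma)$.

\begin{theorem}[Exact bias of Gaussian smoothing]\label{thm:bias}
Let $\epsilon\sim\mathcal N(0,\Sigma)$ and $w\in\R^d$. Then
\[
\max_{f\ \beta\text{-smooth}}\ \|\E\nabla f(w+\epsilon)-\nabla f(w)\|=\beta\,\kappa(\Sigma).
\]
The maximum over convex $\beta$-smooth $f$ is $\beta\kappa(\Sigma)/2$. Moreover,
\begin{equation}\label{eq:size}
\tfrac2\pi\tr\Sigma\le\kappa^2\le\tr\Sigma,\qquad \tr\Sigma-\kappa^2\le2\|\Sigma\|,\qquad d-c_d^2\le\tfrac32 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:bias}.

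\paragraph{The extremal function.}
Take $w=0$, $\beta=1$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$, and write $x=(x_1,x')$. The maximum is attained by
\begin{equation}\label{eq:ext}
f(x)=\begin{cases}x_1\|x'\|,&|x_1|\le\|x'\|,\\ \frac12\operatorname{sign}(x_1)\|x\|^2,&|x_1|>\|x'\|,\end{cases}
\qquad\text{for which}\quad \partial_1f(x)=\max\{|x_1|,\|x'\|\}.
\end{equation}
Its bias points in the direction that is perturbed \emph{least}.

\section{Sharpening the Analysis of Random Weight Perturbation}

We first determine the floor under the assumptions of Eqn.~(\ref{eq:old}). We then add Lipschitz continuity, which changes its order of magnitude, and draw consequences for the choice of perturbation. Table~\ref{tab} summarizes the floors.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Assumptions & Floor & Lower bound\\
\midrule
\citet{li} & \ref{as:var}, \ref{as:smooth} & $2\lambda^2\beta^2\sigma^2d$ & --\\
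Known bias bound with biased SGD & \ref{as:var}, \ref{as:smooth} & $\lambda^2\beta^2\sigma^2d$ & --\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & \ref{as:var}, \ref{as:smooth} & $\lambda^2\beta^2\sigma^2c_d^2$ & exact\\
Theorem~\ref{thm:lip} & \ref{as:var}--\ref{as:smooth} & $\min\{\lambda\beta\sigma c_d,\frac{\lambda\alpha}{1-\lambda},\alpha\}^2$ & within $1-4/\sqrt d$\\
\bottomrule
\end{tabular}
\caption{Floors of m-RWP for $\Sigma=\sigma^2I$.}\label{tab}
\end{table}

\subsection{Convergence to the Exact Floor}

Set
\[
F=\lambda^2\beta^2\kappa^2,\qquad V=M_\lambda+\lambda^2\beta^2(\tr\Sigma-\kappa^2).
\]

\begin{theorem}[Convergence of m-RWP]\label{thm:upper}
Let Assumptions~\ref{as:var} and~\ref{as:smooth} hold, with $\gamma_t\le1/\beta$ and $\Sigma_t\preceq\Sigma$ almost surely. Then
\begin{equation}\label{eq:weighted}
\bar A_T\le\frac{2\Delta+\beta V\sum_{t\le T}\gamma_t^2}{\sum_{t\le T}\gamma_t}+F.
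\end{equation}
If in addition $\Sigma_t\equiv\Sigma$ and $\gamma_t=\gamma_0/\sqrt t$, then
\begin{equation}\label{eq:plain}
A_T\le\frac{2\Delta}{\gamma_0\sqrt T}+\beta V\gamma_0\frac{\ell_T}{\sqrt T}+\big(1+\min\{1,\varrho_T\}\big)F,\qquad
\varrho_T=\frac1{\sqrt T}\Big(\frac{\pi}{\lambda\beta\gamma_0}+\beta\gamma_0\ell_T\Big).
\end{equation}
In that case $\limsup_TA_T\le F$, and $\limsup_TA_T\le F/4$ if $L$ is convex.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $d$, $\beta$, $\lambda$, $\Sigma_t\equiv\Sigma$, and stepsizes $\gamma_t<1/\beta$ with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^3<\infty$. For every $\delta>0$ there are a $\beta$-smooth loss that attains its minimum and a point $w_1$ such that Eqn.~(\ref{eq:alg}) with exact gradients satisfies
\[
\liminf_{t\to\infty}a_t\ge(1-\delta)F.
\]
There is also a convex such loss with $\liminf_ta_t\ge(1-\delta)F/4$.
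\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. We add four remarks.

(1) For $\gamma_t=\gamma_0/\sqrt t$ and each $\gamma_0<1/\beta$, the supremum of $\limsup_TA_T$ over losses and initial points equals $F$. Over convex losses it equals $F/4$.

(2) Let $\Sigma=\sigma^2I$ and $T\ge3$. Since $\ell_T\le2\log T$ and $d-c_d^2\le d/2$, each term of Eqn.~(\ref{eq:plain}) is at most the corresponding term of Eqn.~(\ref{eq:old}). The dimension has also left the variance coefficient, because $V\le M_\lambda+\frac32\lambda^2\beta^2\sigma^2$.

(3) The ratio of $F$ to the second row of Table~\ref{tab} is $c_d^2/d$. It equals $2/\pi$ for $d\le2$ and tends to $1$. Thus in high dimension the gain over that row is small, and Theorem~\ref{thm:lower} shows that no larger gain exists without a further assumption.

(4) The other constants of Eqn.~(\ref{eq:weighted}) cannot be lowered either. Take $L=\frac\beta2\|w\|^2$, $\gamma_t\equiv1/\beta$, $\Sigma_t\equiv\Sigma$, and additive batch noise of variance $M$. Then $a_1=2\beta\Delta$ and $a_t=F+V$ for $t\ge2$. The two sides differ by only $(F+V)/T$.

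\subsection{Removing the Dimension for Lipschitz Losses}

At a stationary point of $\Lm$ we have $(1-\lambda)\nabla L(w)=-\lambda\,\E\nabla L(w+\epsilon)$. Under Assumption~\ref{as:lip} the right side has norm at most $\lambda\alpha$, however large the perturbation is. The next theorem turns this into a convergence bound, and shows that Lipschitz continuity gives essentially nothing more.

For $\Sigma_t\equiv\Sigma\neq0$ and $\gamma_t=\gamma_0/\sqrt t$, let $F_\alpha$ be the supremum of $\limsup_TA_T$ over all problems satisfying Assumptions~\ref{as:var}--\ref{as:smooth}, all $w_1$, and all $\gamma_0\in(0,1/\beta)$.

\begin{theorem}[Floor for Lipschitz losses]\label{thm:lip}
(i) Let Assumptions~\ref{as:var}--\ref{as:smooth} hold, with $\lambda<1$ and $\gamma_t\le1/\beta$. For perturbations with arbitrary conditional distributions,
\begin{equation}\label{eq:free}
\bar A_T\le\frac{2\Delta+\beta M_\lambda\sum_{t\le T}\gamma_t^2}{(1-\lambda)\sum_{t\le T}\gamma_t}+\Big(\frac{\lambda\alpha}{1-\lambda}\Big)^2 .
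\end{equation}
(ii) For $\lambda\in(0,1]$, reading $\lambda/(1-\lambda)$ as $\infty$ at $\lambda=1$, put
\[
G=\min\Big\{\lambda\beta\kappa,\ \frac{\lambda\alpha}{1-\lambda},\ \alpha\Big\},\qquad \chi=\frac{\sqrt{\tr\Sigma-\kappa^2}}{2\kappa}.
\]
Then
\[
\Big(\frac{1-\chi}{1+\chi}\Big)^2G^2\le F_\alpha\le G^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lip}. By Eqn.~(\ref{eq:size}), $\chi<0.38$ for every $\Sigma$, so $F_\alpha$ always has the order of $G^2$. For $\Sigma=\sigma^2I$ we have $\chi^2\le3\pi/(16d)$, so $F_\alpha\ge(1-4/\sqrt d)G^2$ uniformly in $\alpha,\beta,\lambda,\sigma$.

\paragraph{Improved dependence on the dimension.}
Suppose that $\beta\sigma>\alpha$, as the smoothness gain in \citet{li} requires, and that $\lambda<1/2$. Then the floor in Eqn.~(\ref{eq:free}) is below the trivial value $\alpha^2$. It is smaller than the floor in Eqn.~(\ref{eq:old}) by a factor of at least $d/2$.

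\subsection{The Trade-off between Smoothness and Convergence}

\citet{li} use the smoothness of $\Lm$ as a proxy for generalization. To weigh it against the floor we need its worst-case value, which follows from the bound of \citet{delattre}. In this subsection $\Sigma=\sigma^2I$ with $\sigma>0$.

\begin{lemma}[Smoothness of m-RWP]\label{lem:smooth}
Under Assumptions~\ref{as:lip} and~\ref{as:smooth}, the largest possible Lipschitz constant of $\nabla\Lm$ is
\[
S(\lambda,\sigma)=\beta\big[1-\lambda\,\PP\big(|Z_1|>\alpha/(\beta\sigma)\big)\big].
\]
\end{lemma}

\begin{theorem}[Trade-off in high dimension]\label{thm:trade}
Fix $\alpha$, $\beta$ and a tolerance $g\in(0,\alpha)$. Then
\[
\lim_{d\to\infty}\ \inf\big\{S(\lambda,\sigma):\ \lambda\in(0,1],\ \sigma>0,\ F_\alpha\le g^2\big\}=\frac{\alpha\beta}{\alpha+g}.
\]
For all large $d$, every pair $(\lambda,\sigma)$ with $\lambda\ge1/2$ and $F_\alpha\le g^2$ has $S(\lambda,\sigma)\ge\beta(1-e^{-d/(4\pi)})$.
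\end{theorem}

Both proofs are in Appendix~\ref{app:trade}.

\paragraph{What mixing achieves.}
At a nontrivial floor, RWP improves the worst-case smoothness only by an exponentially small amount, whereas m-RWP with $\lambda=g/(\alpha+g)$ improves it by a constant factor. This confirms for the true worst cases the advantage that Lemma~1 of \citet{li} suggests from upper bounds. The advantage requires $\lambda<1/2$. The optimum is approached as $\sigma\to\infty$, where all the remaining curvature is that of $(1-\lambda)L$.

\subsection{Adaptive Perturbation Generation}

The adaptive scheme ARWP of \citet{li}, before filter-wise scaling, has a history-dependent covariance $\Sigma_t\preceq\sigma^2I$. Hence Eqn.~(\ref{eq:weighted}) applies to it with $F=\lambda^2\beta^2\sigma^2c_d^2$. Eqn.~(\ref{eq:free}) also covers the filter-wise version. One may ask whether reshaping the noise can lower the worst-case bias. At a fixed mean radius it cannot.

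\begin{corollary}[Optimality of isotropic noise]\label{cor:iso}
For every random vector $\epsilon$ in $\R^d$ with $\E\|\epsilon\|<\infty$,
\[
\sup_{f\ \beta\text{-smooth}}\|\E\nabla f(\epsilon)-\nabla f(0)\|\ge\beta\,\frac{c_d}{\E\|Z\|}\,\E\|\epsilon\|,
\]
with equality for $\epsilon\sim\mathcal N(0,\sigma^2I)$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:bias}.

\section{Conclusion}

We determined the worst-case gradient bias of Gaussian smoothing, and from it the exact floor of RWP and m-RWP on smooth losses. For Lipschitz losses we obtained a dimension-free guarantee and the limiting trade-off between smoothness and convergence. In the Lipschitz case our lower bound uses a small initial stepsize, and the exact floor in a fixed dimension remains open.

\begin{thebibliography}{99}\small
\bibitem[Adly and Le(2026)]{adly} S.~Adly and B.~K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
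\bibitem[Ajalloeian and Stich(2020)]{ajalloeian} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem[Bena\"im(1999)]{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem[Berahas et~al.(2022)]{berahas22} A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. \emph{Found. Comput. Math.}, 2022. arXiv:1905.01332.
\bibitem[Berahas et~al.(2026)]{berahas26} A.~S. Berahas, L.~Cao, and K.~Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
\bibitem[Bisla et~al.(2022)]{bisla} D.~Bisla, J.~Wang, and A.~Choromanska. Low-pass filtering SGD for recovering flat optima in the deep learning optimization landscape. \emph{AISTATS}, 2022.
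\bibitem[Cao et~al.(2022)]{cao} L.~Cao, Z.~Wen, and Y.~Yuan. Some sharp error bounds for multivariate linear interpolation and extrapolation. arXiv:2209.12606, 2022.
\bibitem[Chen et~al.(2004)]{chen} J.-S. Chen, X.~Chen, and P.~Tseng. Analysis of nonsmooth vector-valued functions associated with second-order cones. \emph{Math. Program.}, 101:95--117, 2004.
\bibitem[Delattre et~al.(2024)]{delattre} B.~Delattre, A.~Araujo, Q.~Barth\'elemy, and A.~Allauzen. The Lipschitz-variance-margin tradeoff for enhanced randomized smoothing. \emph{ICLR}, 2024. arXiv:2309.16883.
\bibitem[Duchi et~al.(2012)]{duchi} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 2012.
\bibitem[Foret et~al.(2021)]{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
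\bibitem[Li et~al.(2024)]{li} T.~Li, Q.~Tao, W.~Yan, Y.~Wu, Z.~Lei, K.~Fang, M.~He, and X.~Huang. Revisiting random weight perturbation for efficiently improving generalization. \emph{TMLR}, 2024.
\bibitem[Nesterov and Spokoiny(2017)]{nesterov} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 2017.
\bibitem[Si and Yun(2023)]{si} D.~Si and C.~Yun. Practical sharpness-aware minimization cannot converge all the way to optima. \emph{NeurIPS}, 2023.
\bibitem[Starnes and Webster(2023)]{starnes} A.~Starnes and C.~Webster. Improved performance of stochastic gradients with Gaussian smoothing. arXiv:2311.00531, 2023.
\bibitem[Zhang et~al.(2024)]{zhang} H.~R. Zhang, D.~Li, and H.~Ju. Noise stability optimization for finding flat minima: A Hessian-based regularization approach. \emph{TMLR}, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:bias} and Corollary~\ref{cor:iso}}\label{app:bias}

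\begin{lemma}\label{lem:three}
Let $f$ be $1$-smooth with $\nabla f(0)=0$. For $m\in\R^d$, a unit vector $v$ and $s>0$,
\[
f(m+sv)-f(m-sv)\le\int_{-s}^s\max\{|t|,\|m\|\}\,dt .
\]
\end{lemma}

\begin{proof}
We may assume $f(0)=0$, so that $|f(x)|\le\|x\|^2/2$. Let $r=\|m\|$. If $s\ge r$, the integral equals $r^2+s^2=\frac12\|m+sv\|^2+\frac12\|m-sv\|^2$, and the claim follows.

If $s<r$, the integral equals $2rs$. Put
\[
p=\tfrac12(m/r+v),\quad q=\tfrac12(m/r-v),\quad a=r+s,\quad b=r-s,\quad \varphi(x,y)=f(xp+yq).
\]
Then $\|p\|^2+\|q\|^2=1$, $f(m+sv)=\varphi(a,b)$ and $f(m-sv)=\varphi(b,a)$. The function $x\mapsto\varphi(x,b)-\|p\|^2x^2/2$ is concave, and $y\mapsto\varphi(b,y)+\|q\|^2y^2/2$ is convex. Compare each of them at $a>b>0$ with its secant line through $0$ and $b$:
\begin{align*}
\varphi(a,b)&\le\frac ab\varphi(b,b)-\frac{a-b}b\varphi(0,b)+\frac{\|p\|^2}2a(a-b),\\
\varphi(b,a)&\ge\frac ab\varphi(b,b)-\frac{a-b}b\varphi(b,0)-\frac{\|q\|^2}2a(a-b).
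\end{align*}
Also $\varphi(b,0)-\varphi(0,b)\le\frac{b^2}2(\|p\|^2+\|q\|^2)=\frac{b^2}2$. Subtracting gives
\[
\varphi(a,b)-\varphi(b,a)\le\tfrac12b(a-b)+\tfrac12a(a-b)=2rs.\qedhere
\]
\end{proof}

\paragraph{Upper bound.}
By translating, scaling and subtracting a linear function, assume $w=0$, $\beta=1$ and $\nabla f(0)=0$. Both the bias and $\kappa$ are continuous in $\Sigma$, so assume $\Sigma\succ0$. Fix a unit vector $v$. We must show $\E\,\partial_vf(\epsilon)\le\kappa$.

\emph{Step 1: one line.} The density $\phi_\tau$ of $\mathcal N(0,\tau^2)$ satisfies $\phi_\tau(t)=\int_0^\infty\one\{|t|\le s\}(-\phi_\tau'(s))\,ds$. The left side of Lemma~\ref{lem:three} is $\int_{-s}^s\partial_vf(m+tv)\,dt$. Integrate the lemma against the positive measure $-\phi'_\tau(s)\,ds$. For every fixed $m$ and a standard normal $W$, this gives
\begin{equation}\label{eq:line}
\E\,\partial_vf(m+\tau Wv)\le\E\max\{\tau|W|,\|m\|\}=\psi_\tau(\|m\|),\qquad \psi_\tau(r):=\E|r+\tau W|.
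\end{equation}
The equality uses $\max\{|x|,|y|\}=\frac12(|x+y|+|x-y|)$.

\emph{Step 2: conditioning.} Put $\tau^2=1/(v^\top\Sigma^{-1}v)$, $W=\tau v^\top\Sigma^{-1}\epsilon$ and $m=\epsilon-\tau Wv$. Then $W$ is standard normal and $\E[Wm]=0$, so $m$ and $W$ are independent. The covariance of $m$ is $\Sigma-\tau^2vv^\top\preceq\Sigma$, and it annihilates $\Sigma^{-1}v$. Its eigenvalues $0=\mu_1\le\dots\le\mu_d$ therefore satisfy $\mu_i\le\sigma_i^2$. Taking traces gives $\tau=\tau(\mu)$, where $\tau(\mu)^2:=\tr\Sigma-\sum_{i\ge2}\mu_i$. By Eqn.~(\ref{eq:line}),
\[
\E\,\partial_vf(\epsilon)\le\Psi(\mu):=\E\,\psi_{\tau(\mu)}(\|X_\mu\|),\qquad X_\mu=(\sqrt{\mu_i}Z_i)_{i\ge2}.
\]

\emph{Step 3: monotonicity.} Consider $\Psi$ on the box $\prod_{i\ge2}[0,\sigma_i^2]$, on which $\tau(\mu)\ge\sigma_1>0$. The function $\psi_\tau$ is smooth and even, and $\psi_\tau''=2\phi_\tau$ decreases on $[0,\infty)$. Hence $\psi_\tau'(r)/r\ge\psi_\tau''(r)$. The function $P_\tau(x)=\psi_\tau(\|x\|)$ is $C^2$ with bounded Hessian. At radius $r$ the eigenvalues of this Hessian lie in $\{\psi_\tau''(r),\psi_\tau'(r)/r\}$, so $\nabla^2P_\tau(x)\succeq\psi''_\tau(\|x\|)I$. The heat equation, applied to the variances $\mu_i$ and $\tau^2$, gives in the interior of the box
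\[
\frac{\partial\Psi}{\partial\mu_i}=\frac12\,\E\big[\partial_{ii}P_\tau(X_\mu)-\psi_\tau''(\|X_\mu\|)\big]\ge0 .
\]
By continuity, $\Psi(\mu)\le\Psi(\sigma_2^2,\dots,\sigma_d^2)=\kappa$ on the whole box. This proves the upper bound.

If $f$ is convex and $1$-smooth, then $f-\frac14\|x\|^2$ is $\frac12$-smooth and has the same bias. The bias is therefore at most $\kappa/2$.

\paragraph{A family of examples.}
Choose coordinates with $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. For $x=(x_1,x')$ write $\rho=\|x'\|$ and $u=(0,x')/\rho$. For a Lipschitz function $h:\R\to\R$ with primitive $H(t)=\int_0^th$, define
\[
f_h(x)=\tfrac12\big[H(x_1+\rho)+H(x_1-\rho)\big],\qquad h_\pm=h(x_1\pm\rho).
\]
For $\rho>0$, differentiation gives
\begin{equation}\label{eq:grad}
\nabla f_h=\frac{h_++h_-}2\,e_1+\frac{h_+-h_-}2\,u,\qquad\|\nabla f_h\|^2=\frac{h_+^2+h_-^2}2 .
\end{equation}
If $h\in C^1$, the Hessian has the eigenvalues
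\begin{equation}\label{eq:hess}
h'(x_1\pm\rho)\ \text{ on }e_1\pm u,\qquad \frac1{2\rho}\int_{x_1-\rho}^{x_1+\rho}h'\ \text{ on }\{e_1,u\}^\perp .
\end{equation}
On the axis $\rho=0$, the gradient and Hessian extend continuously as $h(x_1)e_1$ and $h'(x_1)I$. So $f_h\in C^1$, and $f_h\in C^2$ if $h\in C^1$. For $d=1$ we simply have $f_h=H$. We record three consequences.
\begin{itemize}
\item[(a)] If $h$ is $1$-Lipschitz, then $f_h$ is $1$-smooth. If $h$ is nondecreasing, then $f_h$ is convex. Both follow from Eqn.~(\ref{eq:hess}), after mollifying $h$ if necessary. Also $\|\nabla f_h\|\le\sup|h|$.
\item[(b)] If $h$ is even, then $f_h$ is odd. If also $h\in C^1$, then $\nabla^2f_h(0)=\E\nabla^2f_h(\epsilon)=0$.
\item[(c)] If $H(t)\to\infty$ as $|t|\to\infty$, then $f_h$ is coercive and attains its minimum.
\end{itemize}
Let $Y=\epsilon_1\pm\|\epsilon'\|$, where $\epsilon=(\epsilon_1,\epsilon')\sim\mathcal N(0,\Sigma)$ and the sign is fair and independent of $\epsilon$. By Eqn.~(\ref{eq:grad}) and the symmetry $\epsilon'\mapsto-\epsilon'$,
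\begin{equation}\label{eq:Y}
\E\nabla f_h(ye_1+\epsilon)=\E h(y+Y)\,e_1,\qquad \E Y=0,\quad\E|Y|=\kappa,\quad\E Y^2=\tr\Sigma .
\end{equation}

\paragraph{Attainment.}
The choice $h(t)=|t|$ gives the function in Eqn.~(\ref{eq:ext}), whose bias at $0$ is $\kappa e_1$. The choice $h(t)=\max\{t,0\}$ gives a convex function with bias $\kappa e_1/2$.

\paragraph{Proof of Eqn.~(\ref{eq:size}).}
Eqn.~(\ref{eq:Y}) gives $\kappa^2\le\tr\Sigma$. The $1$-smooth function $\frac12\sum_ix_i|x_i|$ has bias $(\sqrt{2/\pi}\,\sigma_i)_i$, so $\kappa^2\ge\frac2\pi\tr\Sigma$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|\epsilon'\|\le\sigma_d^2$, so $\kappa^2\ge(\E\|\epsilon'\|)^2\ge\tr\Sigma-\sigma_1^2-\sigma_d^2$.

Finally, let $m_k$ be the mean norm of a standard normal vector in $\R^k$, and let $r_k=m_k^2/(k-\frac12)$. From $m_{k+2}=\frac{k+1}km_k$ we get
\[
\frac{r_{k+2}}{r_k}=\frac{k^3+\frac32k^2-\frac12}{k^3+\frac32k^2}<1.
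\]
Since $r_k\to1$, every $r_k$ exceeds $1$. Hence $c_d^2\ge m_{d-1}^2\ge d-\frac32$ for $d\ge2$. The case $d=1$ is trivial. \qed

\paragraph{Proof of Corollary~\ref{cor:iso}.}
Take $\beta=1$, and rotate Eqn.~(\ref{eq:ext}) so that its axis is a unit vector $v$. The bias of this function in direction $v$ is $\E N_v(\epsilon)$, where $N_v(x)=\max\{|v^\top x|,\|x-vv^\top x\|\}$. The average of $N_v(x)$ over uniform $v$ is rotation invariant and homogeneous in $x$, so it equals $\omega\|x\|$ for a constant $\omega$. Taking $x=Z$ shows $\omega\,\E\|Z\|=c_d$. Hence some $v$ has $\E N_v(\epsilon)\ge c_d\,\E\|\epsilon\|/\E\|Z\|$. The equality case is Theorem~\ref{thm:bias}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Consider one step $w^+=w-\gamma(g+p+n)$ with $g=\nabla L(w)$ and $\gamma\le1/\beta$. Here $p$ and $n$ are random, $\E[n\mid p]=0$ and $\E\|n\|^2\le N$. Let $b=\E p$. By smoothness,
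\[
\E L(w^+)\le L(w)-\gamma\,g^\top(g+b)+\frac{\beta\gamma^2}2\big(\|g+b\|^2+\E\|p\|^2-\|b\|^2+N\big).
\]
Substitute $2g^\top(g+b)=\|g\|^2+\|g+b\|^2-\|b\|^2$. The coefficient of $\|g+b\|^2$ is then nonpositive, and we obtain
\begin{equation}\label{eq:step}
\gamma\|g\|^2\le2\big(L(w)-\E L(w^+)\big)+\gamma(1-\beta\gamma)\|b\|^2+\beta\gamma^2\big(\E\|p\|^2+N\big).
\end{equation}

Apply this to Eqn.~(\ref{eq:alg}), conditionally on the past, with $p=\lambda(\nabla L(w_t+\epsilon_t)-\nabla L(w_t))$ and $N=M_\lambda$. Theorem~\ref{thm:bias} and $\kappa(\Sigma_t)\le\kappa(\Sigma)$ give $\|b\|^2\le F$. Smoothness gives $\E\|p\|^2+N\le\lambda^2\beta^2\tr\Sigma+M_\lambda=F+V$. With $D_t=\E L(w_t)-L^*\ge0$, which is finite by induction, we get
\begin{equation}\label{eq:rec}
\gamma_t(a_t-F)\le2(D_t-D_{t+1})+\beta V\gamma_t^2 .
\end{equation}
Summing proves Eqn.~(\ref{eq:weighted}).

Now let $\Sigma_t\equiv\Sigma$ and $\gamma_t=\gamma_0/\sqrt t$. We have $\gamma_0\sqrt T\,A_T\le\sum_{t\le T}\gamma_ta_t$, $\sum_{t\le T}\gamma_t\le2\gamma_0\sqrt T$ and $\sum_{t\le T}\gamma_t^2\le\gamma_0^2\ell_T$. So Eqn.~(\ref{eq:weighted}) gives Eqn.~(\ref{eq:plain}) with last term $2F$.

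To obtain $(1+\varrho_T)F$ we bound $D_t$. The function $\Lm$ is $\beta$-smooth, and the update direction is unbiased for $\nabla\Lm(w_t)$ with variance at most $F+V$. Hence $\E\Lm(w_{t+1})\le\E\Lm(w_t)+\frac\beta2(F+V)\gamma_t^2$. Since $|\Lm-L|\le\frac12\lambda\beta\tr\Sigma$,
\begin{equation}\label{eq:D}
D_t\le\Delta+\lambda\beta\tr\Sigma+\frac\beta2(F+V)\sum_{s<t}\gamma_s^2 .
\end{equation}
Summing Eqn.~(\ref{eq:rec}) from $t$ to $T$ now gives, for every $t\le T$,
\[
\sum_{s=t}^T\gamma_s(a_s-F)\le K_T:=2\Delta+2\lambda\beta\tr\Sigma+\beta(F+V)\gamma_0^2\ell_T .
\]
Therefore
\begin{equation}\label{eq:abel}
A_T-F=\frac1T\sum_{t=1}^T\frac{\sqrt t-\sqrt{t-1}}{\gamma_0}\sum_{s=t}^T\gamma_s(a_s-F)\le\frac{K_T}{\gamma_0\sqrt T}.
\end{equation}
By Eqn.~(\ref{eq:size}), $2\lambda\beta\tr\Sigma\le\pi F/(\lambda\beta)$. This completes the proof of Eqn.~(\ref{eq:plain}).

If $L$ is convex, then $\|b\|^2\le F/4$. Eqns.~(\ref{eq:rec})--(\ref{eq:abel}) then hold with $(F/4,\,V+3F/4)$ in place of $(F,V)$, so $\limsup_TA_T\le F/4$. \qed

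\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Dividing $L$ by $\beta$ and multiplying the stepsizes by $\beta$, we may assume $\beta=1$. The function in Eqn.~(\ref{eq:ext}) is odd, so its point of maximal bias does not attract the iterates. We modify it so that this point is a strict local minimum of $\Lm$, at the end of a widening tube of strong convexity. The iterates start far out in the tube and arrive only when the stepsize is small.

\begin{lemma}\label{lem:track}
Let $L\in C^2$ be $1$-smooth, and run Eqn.~(\ref{eq:alg}) with exact gradients and $\Sigma_t\equiv\Sigma$. Let $\gamma_t\le1$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^3<\infty$. Define $\bar w_1=w_1$ and $\bar w_{t+1}=\bar w_t-\gamma_t\nabla\Lm(\bar w_t)$. Suppose that $\bar w_t\to0$, and that $\nabla^2\Lm\succeq\mu I$ on the closed balls $B(\bar w_t,r_t)$ for some $\mu\in(0,1]$. Let $\zeta=\inf\{t:\|w_t-\bar w_t\|>r_t\}$. Then
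\[
\liminf_ta_t\ge\PP(\zeta=\infty)\|\nabla L(0)\|^2,\qquad \sum_{t\ge n}r_t^4\,\PP(\zeta=t)\le U_n\quad(n\ge1).
\]
Here $U_n$ depends only on $n$, $\mu$, $\Sigma$ and the stepsizes, $U_n\to0$, and $U_1=C\sum_t\gamma_t^3$ with $C=C(\mu,\Sigma)$.
\end{lemma}

\begin{proof}
Let $z_t=w_t-\bar w_t$, and let $\E_t$ denote expectation given the past. Then $z_{t+1}=J-\gamma_t\xi$, where
\[
J=z_t-\gamma_t\big(\nabla\Lm(w_t)-\nabla\Lm(\bar w_t)\big),\qquad \xi=\lambda\big(\nabla L(w_t+\epsilon_t)-\E_t\nabla L(w_t+\epsilon_t)\big).
\]
On $\{\zeta>t\}$ we have $\|J\|\le(1-\mu\gamma_t)\|z_t\|$. Also $\E_t\xi=0$ and $\E_t\|\xi\|^4\le\nu^2:=16\,\E\|\epsilon\|^4$. We use the elementary inequality
\[
\|J+x\|^4\le\|J\|^4+4\|J\|^2J^\top x+8\|J\|^2\|x\|^2+3\|x\|^4 .
\]
With $C=(16/\mu+3)\nu^2$, it gives on $\{\zeta>t\}$
\begin{align*}
\E_t\|z_{t+1}\|^4&\le\|J\|^4+8\nu\gamma_t^2\|J\|^2+3\nu^2\gamma_t^4\\
&\le(1+\mu\gamma_t)\|J\|^4+C\gamma_t^3\le(1-\mu\gamma_t)\|z_t\|^4+C\gamma_t^3 .
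\end{align*}
Thus $q_t=\E[\|z_t\|^4\one\{\zeta\ge t\}]$ satisfies both
\[
q_{t+1}\le(1-\mu\gamma_t)q_t+C\gamma_t^3\qquad\text{and}\qquad q_{t+1}\le q_t-r_t^4\,\PP(\zeta=t)+C\gamma_t^3 .
\]
Define $u_1=0$ and $u_{t+1}=(1-\mu\gamma_t)u_t+C\gamma_t^3$. The first inequality gives $q_t\le u_t$. For $t\ge n$ we have $u_t\le u_n\prod_{s=n}^{t-1}(1-\mu\gamma_s)+C\sum_{s\ge n}\gamma_s^3$, so $u_t\to0$. Summing the second inequality proves the bound on $\zeta$ with $U_n=u_n+C\sum_{t\ge n}\gamma_t^3$.

Finally, $q_t\to0$ and $\bar w_t\to0$ imply that $(\nabla L(w_t)-\nabla L(0))\one\{\zeta=\infty\}\to0$ in mean square. This proves the bound on $a_t$.
\end{proof}

\paragraph{The loss.}
Fix $\eta\in(0,\frac12]$ and $\vartheta>0$. The function $k(t)=\sqrt{t^2+\vartheta^2}-\vartheta$ is even and convex, with $|k'|\le1$ and $|t|-\vartheta\le k(t)\le|t|$. Take $R>0$ with $\PP(\epsilon_1-\|\epsilon'\|<-R)\le\eta/4$. Let $k_R\in C^1$ agree with $k$ on $[-R,\infty)$, with $|k_R'|\le1$ everywhere and $k_R'=1$ on $(-\infty,-R-1]$. Define
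\[
h(t)=\eta t+(1-\eta)k_R(t)-g,\qquad g=\lambda(1-\eta)\E k_R(Y),\qquad L=f_h .
\]
Then $2\eta-1\le h'\le1$, and $h'(t)\to1$ as $|t|\to\infty$. By (a) and (c), $L$ is $1$-smooth and attains its minimum, and it is convex if $\eta=\frac12$. By Eqn.~(\ref{eq:Y}),
\[
\nabla\Lm(ye_1)=\varphi(y)e_1,\qquad\varphi(y)=(1-\lambda)h(y)+\lambda\E h(y+Y).
\]
In particular $\varphi(0)=0$, while $\nabla L(0)=-ge_1$.

\paragraph{The tube.}
We have $\nabla^2L=\eta I+(1-\eta)\nabla^2f_{k_R}$. Let $y\ge0$. On the axis, $\nabla^2f_{k_R}(ye_1)=k'(y)I\succeq0$.

A shift by $ye_1$ preserves the eigenspaces in Eqn.~(\ref{eq:hess}). For $f_k$ it does not decrease the eigenvalues, since $k'$ is increasing. Together with (b), this gives
\[
\E\nabla^2f_k(ye_1+\epsilon)\succeq\E\nabla^2f_k(\epsilon)=0.
\]
The Hessians of $f_k$ and $f_{k_R}$ at $ye_1+\epsilon$ agree unless $\epsilon_1-\|\epsilon'\|<-R$, and they always differ by at most $2$ in norm. Hence $\nabla^2\Lm(ye_1)\succeq\frac\eta2I$ for all $y\ge0$. Set $\mu=\eta/4$.

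For each $K>0$, Eqn.~(\ref{eq:hess}) and dominated convergence give
\[
\sup_{\|z\|\le K}\|\nabla^2\Lm(ye_1+z)-I\|\to0\qquad(y\to\infty).
\]
So there is $y^*(K)>0$ such that $\nabla^2\Lm\succeq\mu I$ on $B(ye_1,K)$ whenever $y\ge y^*(K)$. By continuity of $\nabla^2\Lm$ and compactness of $[0,y^*(1)]$, there is also $r\in(0,1]$ such that $\nabla^2\Lm\succeq\mu I$ on $B(ye_1,r)$ for all $y\ge0$.

\paragraph{The trajectory.}
Start at $w_1=y_1e_1$ with $y_1>0$. Since $\varphi(0)=0$ and $\mu\le\varphi'\le1$ on $[0,\infty)$, we have $\bar w_t=y_te_1$ with
\[
0<(1-\gamma_t)y_t\le y_{t+1}\le(1-\mu\gamma_t)y_t .
\]
Thus $\bar w_t\to0$. Given $\delta'>0$, choose $n$ with $U_n\le\delta'r^4$ and $K$ with $U_1\le\delta'K^4$. Then choose $y_1$ with $y_1\prod_{t<n}(1-\gamma_t)\ge y^*(K)$. Lemma~\ref{lem:track} applies with $r_t=K$ for $t<n$ and $r_t=r$ for $t\ge n$. It gives $\PP(\zeta<\infty)\le2\delta'$, and so $\liminf_ta_t\ge(1-2\delta')g^2$.

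Since $|k_R(t)|\le|t|$, letting $R\to\infty$ and then $\vartheta\to0$ gives $g\to\lambda(1-\eta)\kappa$. Taking $\eta$ and $\delta'$ small proves the general claim. Taking $\eta=\frac12$ and $\delta'$ small proves the convex claim. \qed

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

\paragraph{Upper bounds.}
Let $\lambda<1$ and $\theta=\lambda/(1-\lambda)$. Apply Eqn.~(\ref{eq:step}) with $\gamma=(1-\lambda)\gamma_t$, $p=\theta\nabla L(w_t+\epsilon_t)$ and $N=M_\lambda/(1-\lambda)^2$. Since $\|p\|\le\theta\alpha$,
\[
(1-\lambda)\gamma_t(a_t-\theta^2\alpha^2)\le2(D_t-D_{t+1})+\beta M_\lambda\gamma_t^2 .
\]
Summing proves (i). In the setting of (ii), this inequality and Eqn.~(\ref{eq:D}) bound $\sum_{s=t}^T\gamma_s(a_s-\theta^2\alpha^2)$ from above by $O(\ell_T)$, uniformly in $t\le T$. The identity in Eqn.~(\ref{eq:abel}), with $\theta^2\alpha^2$ in place of $F$, then gives $\limsup_TA_T\le\theta^2\alpha^2$. For every $\lambda\le1$ we also have $a_t\le\alpha^2$ and $\limsup_TA_T\le F$. Hence $F_\alpha\le G^2$.

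\paragraph{Lower bound.}
Rescale as in Appendix~\ref{app:lower}, also dividing $\alpha$ by $\beta$, so that $\beta=1$. Define
\[
c[h]=(1-\lambda)h(0)+\lambda\E h(Y),\qquad Q[h]=(1-\lambda)\nabla^2f_h(0)+\lambda\E\nabla^2f_h(\epsilon),
\]
the latter for $h\in C^1$. For $L=f_h$ we have $\nabla\Lm(0)=c[h]e_1$ and $\nabla^2\Lm(0)=Q[h]$.

Let $b=G/\lambda\le\kappa$, and put
\[
h_0(t)=\min\{|t|,b\}-g_0,\qquad g_0=\lambda\,\E\min\{|Y|,b\}.
\]
Then $c[h_0]=0$ and $g_0\le G\le\alpha$. Also $g_0<b$, because $\PP(|Y|<b)>0$. By Eqn.~(\ref{eq:Y}) and the Cauchy--Schwarz inequality,
\[
\E\min\{|Y|,b\}\ge\frac b\kappa\,\E\min\{|Y|,\kappa\}=\frac b\kappa\Big(\kappa-\frac12\E\big||Y|-\kappa\big|\Big)\ge(1-\chi)b .
\]
So $g_0\ge(1-\chi)G>0$ and $b-g_0\le\frac{1-\lambda}\lambda G+\chi G\le(1+\chi)\alpha$. Therefore $|h_0|\le(1+\chi)\alpha$.

We now make the origin a strict local minimum of $\Lm$. Let $h_1$ be the convolution of $h_0$ with a smooth even density supported in $[-\eta,\eta]$, and let $h_2=(1-\eta)h_1+\eta\tanh$. Then $|h_2'|\le1$, and $h_2\to h_0$ uniformly as $\eta\to0$. By (b) and Eqn.~(\ref{eq:hess}), $Q[h_2]=\eta\,Q[\tanh]\succ0$.

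Next we make the loss coercive. For small $\eta$ and $R>b+\eta$ we have $h_2(-R)>0$ and $0<h_2'(-R)<1$. Let $h_3\in C^1$ agree with $h_2$ on $[-R,\infty)$, have slopes in $[0,1]$ to the left of $-R$, and equal $-g_0$ near $-\infty$. By dominated convergence, $c[h_3]\to c[h_2]$ and $Q[h_3]\to Q[h_2]$ as $R\to\infty$.

Fix $\delta\in(0,1)$, and take first $\eta$ small and then $R$ large. Then $c[h_3]$ is as close to $0$ as we wish, and $h=(h_3-c[h_3])/(1+\chi+\delta)$ satisfies
\[
|h|\le\alpha,\quad|h'|\le1,\quad c[h]=0,\quad Q[h]\succ0,\quad h(-\infty)<0<h(+\infty),\quad|h(0)|\ge\frac{(1-\delta)g_0}{1+\chi+\delta}.
\]
By (a) and (c), $L=f_h$ satisfies Assumptions~\ref{as:lip} and~\ref{as:smooth} and attains its minimum. Moreover $\nabla\Lm(0)=0$, and $\nabla^2\Lm\succeq\mu I$ on $B(0,r)$ for some $\mu,r>0$. Apply Lemma~\ref{lem:track} with $w_1=0$, $\bar w_t\equiv0$ and $r_t\equiv r$:
\[
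\liminf_ta_t\ge\Big(1-Cr^{-4}\gamma_0^3\sum_{t\ge1}t^{-3/2}\Big)h(0)^2 .
\]
Letting $\gamma_0\to0$ gives $F_\alpha\ge h(0)^2$. Letting $\delta\to0$ gives $F_\alpha\ge(\frac{1-\chi}{1+\chi})^2G^2$. \qed

\section{Proof of Lemma~\ref{lem:smooth} and Theorem~\ref{thm:trade}}\label{app:trade}

\paragraph{Proof of Lemma~\ref{lem:smooth}.}
We repeat the reflection argument of \citet{delattre}. Let $L_\sigma(w)=\E L(w+\sigma Z)$. For a unit vector $v$ put $W=v^\top Z$ and $\tilde Z=Z-2Wv$. Gaussian integration by parts and symmetry give
\[
v^\top\nabla^2L_\sigma(w)v=\frac1{2\sigma}\E\big[W\big(\partial_vL(w+\sigma Z)-\partial_vL(w+\sigma\tilde Z)\big)\big].
\]
The absolute value is at most $\sigma^{-1}\E[|W|\min\{\alpha,\beta\sigma|W|\}]$. A second integration by parts shows that this equals $\beta\,\PP(\beta\sigma|W|\le\alpha)$. So $\Lm=\lambda L_\sigma+(1-\lambda)L$ is $S(\lambda,\sigma)$-smooth.

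For equality, take the Huber loss in the first coordinate, with $\nabla L(x)=\max\{-\alpha,\min\{\beta x_1,\alpha\}\}\,e_1$. It has $\partial_{11}\Lm(0)=S(\lambda,\sigma)$. \qed

\paragraph{Proof of Theorem~\ref{thm:trade}.}
For $\lambda=g/(\alpha+g)$, Theorem~\ref{thm:lip} gives $F_\alpha\le g^2$ for every $\sigma$. As $\sigma\to\infty$ we have $S\to(1-\lambda)\beta=\alpha\beta/(\alpha+g)$. So the infimum is at most this value in every dimension.

Conversely, suppose $F_\alpha\le g^2$. Theorem~\ref{thm:lip} gives $G\le g_d:=g(1+\chi)/(1-\chi)$. Here $\chi$ depends only on $d$ and tends to $0$, so $g_d\to g$. Take $d$ large enough that $g_d<\alpha$. There are two cases.
\begin{itemize}
\item If $\lambda\le g_d/(\alpha+g_d)$, then $S\ge(1-\lambda)\beta\ge\alpha\beta/(\alpha+g_d)$.
\item Otherwise $\lambda\alpha/(1-\lambda)>g_d$, so $G\le g_d$ forces $\lambda\beta\sigma c_d\le g_d<\alpha$. Using $\PP(|Z_1|>x)\le e^{-x^2/2}$ and $c_d^2\ge2d/\pi$, we get
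\[
S\ge\beta\big(1-\PP(|Z_1|>\lambda c_d)\big)\ge\beta\big(1-e^{-\lambda^2d/\pi}\big).
\]
\end{itemize}
In the second case $\lambda>g/(\alpha+g)$, so the last bound tends to $\beta$ uniformly. This proves the limit. Since $g_d/(\alpha+g_d)<1/2$, every $\lambda\ge1/2$ falls in the second case, which proves the last claim. \qed

\end{document}
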